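# The Price of Annealing in Relaxed Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed speculative decoding accepts more draft tokens in exchange for a biased output. Li et al. (2026) bound this bias in total variation (TV) and, from a perturbation analysis of two-token drafts, recommend annealed schedules, which relax early positions more than late ones. In this paper, we determine when annealing is optimal and how much it can lose. We consider one round with a single draft of length $L$, measure bias by their bound, and take the worst case over models whose next-token distributions are within TV distance $d$.

First, annealing is optimal among position schedules for all such models if and only if $d\le d_L$, where $d_2=1$, $d_3=1/3$, $d_4=3-2\sqrt2$ and $d_L\sim2/L^2$. Their assumption $d=2/5$ is thus insufficient for every $L\ge3$. Second, as $D=d(L+1)\to\infty$, an increasing schedule can emit $(1/e-o(1))D/\ln D$ times as many tokens as every annealed schedule with no larger bound. For schedules that interpolate linearly between target and draft, this factor is tight, including the constant. Third, the best linear schedule of any shape loses a factor $\Theta(D/\ln^2D)$ against unrestricted token-by-token acceptance. A tuned, randomized cap on the number of tolerated mismatches loses only $(1+o(1))\sqrt{D/2}$, which is optimal among relaxations that see only the outcomes of the standard test.

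## 1 Introduction

Auto-regressive models produce text and images one token at a time, so their latency grows with the output length. Speculative decoding (SD) reduces this latency by letting a small draft model propose several tokens, which the target model checks in one pass (Leviathan et al. 2023; Chen et al. 2023). The standard, or vanilla, test preserves the target distribution. Relaxed SD weakens the test to obtain longer rounds, and must then decide where in the draft to spend its bias.

### Relaxed SD and Annealing

Li et al. (2026) give a framework for this decision. They derive an upper bound on the TV distance to the target and a resampling distribution that minimizes it. They then propose an *annealing property*: at a fixed accepted length, the bound is smallest when the relaxation decreases along the draft. This motivates their method, COOL-SD.

Their proof concerns small perturbations at $L=2$. It assumes a balance condition and a next-token TV distance of at most $2/5$. For longer drafts they suggest comparing neighboring positions. This leaves open whether the property holds for longer drafts, and how much another schedule, or another kind of rule, could gain.

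### Main Idea and Contributions

We start from a counting interpretation: the bound is the expected number of accepted tokens that vanilla SD would have rejected. Accepting such a token extends the round to the next failed test. Early in the draft there is more room for this extension, which favors annealing. Late in the draft, the tests already passed have removed the difficult continuations, which favors the opposite order. We quantify both effects.

The following results concern a single draft chain and the bound of Li et al., in the worst case over models within next-token TV distance $d$.

- We find the exact distance $d_L$ up to which the annealing property holds (Theorem 1). Up to $d_L$, a step schedule is globally optimal among schedules. Above it, an increasing schedule can beat every annealed one.
- We determine the worst-case loss of annealing as $D=d(L+1)\to\infty$. It is $(1/e+o(1))D/\ln D$ for linear schedules (Theorem 2), and $\Theta(D)$ for the multiplicative schedules used by COOL-SD (Theorem 3).
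- We determine how far a redesign can go (Theorem 3). Dropping monotonicity from linear schedules gains one logarithmic factor. Counting mismatches reduces the loss to $(1+o(1))\sqrt{D/2}$, and no relaxation based only on the test outcomes does better.

Section 5 shows that annealing can also lose a factor linear in $L$, for fixed $d$, when bias is measured per generated token or by the exact TV distance.

## 2 Related Work

### Relaxed SD

Multiplicative relaxation goes back to the lenience parameter of Leviathan et al. (2023). Yin et al. (2024) find the single-token Pareto front between rejection probability and TV bias. Our Lemma 1 is their calculation summed along a draft. Wang et al. (2026) and Zorel et al. (2026) show that interpolating linearly between target and draft attains this front. Wang et al. also learn context-dependent weights, which improve on a static weight in experiments. Xia et al. (2026) survey and benchmark training-free relaxations.

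The closest work is Li et al. (2026), whose framework and objective we adopt. Feng et al. (2026) relax greedy verification using the remaining draft length and a cap on the number of exceptions per block. Our quota rules are a randomized version of such a cap, and our contribution is their guarantee. We know of no earlier threshold for the annealing property, or worst-case ratio for the classes studied here. Verifiers that look at later tokens before accepting an earlier one, such as block verification (Sun et al. 2024), lie outside the framework.

### Optimal Stopping

Comparing a restricted stopping rule with a better-informed one is the subject of prophet inequalities. For arbitrarily dependent rewards, the classical ratio is linear in the horizon (Hill and Kertz 1992). We borrow this viewpoint. Here the rewards increase with time, and both rules face a budget on expected cost. We also use two standard devices: Wald's identity, and the submultiplicativity of survival probabilities under an increasing failure rate.

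## 3 Method

### 3.1 Relaxed Speculative Decoding

Let $P$ be the target and $Q$ the draft model, on a finite alphabet. For $d\in(0,1]$, the pair is **$d$-close** if, at every prefix $v$,

$$\mathrm{TV}\big(P(\cdot|v),Q(\cdot|v)\big)\le d$$

and $P(x|v)>0$ whenever $Q(x|v)>0$. We write $n=L+1$ and $D=dn$.

A round draws a draft $\tilde x_{1:L}\sim Q$ and independent uniforms $U_{1:L}$. A **rule** $f$ accepts position $i$ if $U_i\le f_i(\tilde x_{1:i})$, and stops at the first rejection. The functions $f_i$ may depend arbitrarily on $P$ and $Q$. Vanilla SD uses

$$f_i^{\rm van}(v,x)=\min\{1,P(x|v)/Q(x|v)\}.$$

After a rejection at prefix $v$, one token is drawn from

$$G^*(\cdot|v)\propto\big[P(\cdot|v)-Q(\cdot|v)f_i(v,\cdot)\big]_+ .$$

If the whole draft is accepted, one more token is drawn from $P$. With $\tau$ accepted tokens, the **length** of the rule is $\mathrm{Len}(f)=\mathbb E[\tau+1]$.

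Let $\hat P$ be the law of the output after it is extended to $n$ tokens using $P$. Let $\hat P_v$ be the law of the next output token once the draft prefix $v$ has been accepted. Theorem 2 of Li et al. (2026) states that

$$\mathrm{TV}(\hat P,P)\le \mathrm{TVB}(f):=\sum_{i=0}^{L-1}\sum_{v}\mathbb P(\tilde x_{1:i}=v,\ \tau\ge i)\,\mathrm{TV}\big(\hat P_v,P(\cdot|v)\big).\tag{1}$$

Position $i$ carries a **flag** if it fails the vanilla test, that is, if $Z_i:=\mathbb I\{U_i>f_i^{\rm van}\}$ equals one. Flags are defined along the whole draft, whether or not the round reaches them. An accepted flag is a **pardon**, and $K=\sum_{i\le\tau}Z_i$ counts the pardons.

**Lemma 1.** *Every rule satisfies $\mathrm{TVB}(f)=\mathbb E K$, and no other resampling distribution makes the bound smaller. For a $d$-close pair, $\mathbb P(Z_i=1\mid\tilde x_{1:i-1},U_{1:i-1})\le d$.*

The proof is in Appendix F.

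A **schedule** is a deterministic sequence with one parameter per position. We consider two families:

$$\text{multiplicative: } f_i=\min\{1,\omega_iP/Q\},\qquad \omega_i\in[0,\infty];$$

$$\text{linear: } f_i=(1-\lambda_i)f_i^{\rm van}+\lambda_i,\qquad \lambda_i\in[0,1].$$

COOL-SD is multiplicative. A linear schedule verifies against $(1-\lambda_i)P+\lambda_iQ$. Equivalently, it pardons a flag at position $i$ by tossing an independent coin of bias $\lambda_i$.

In both families, the *vanilla value* ($\omega_i=1$ or $\lambda_i=0$) gives $f_i^{\rm van}$, and the *top value* ($\omega_i=\infty$ or $\lambda_i=1$) accepts everything. A schedule is **annealed** if it is nonincreasing and **heated** if it is nondecreasing. A **step schedule** takes the top value on an initial segment, any value from vanilla to top at the next position, and the vanilla value afterwards. Step schedules are annealed.

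### 3.2 The Limits of Annealed Relaxation

#### When annealing is optimal

For $L\ge2$, let $d_L$ be the unique solution in $(0,1]$ of

$$1+\sum_{t=0}^{L-2}(1-d)^t=(1+d)(L-1).\tag{2}$$

**Theorem 1 (Threshold for the Annealing Property).** *Fix $L\ge2$ and either family of schedules.*

*(a) If $d\le d_L$, then for every $d$-close pair and every schedule, some step schedule has the same $\mathrm{TVB}$ and at least the same length.*

*(b) If $d>d_L$, there are a $d$-close pair and a heated schedule $f$ such that every annealed schedule of length at least $\mathrm{Len}(f)$ has a strictly larger $\mathrm{TVB}$.*

*Moreover, $d_L=(1+O(1/L))/\binom L2$.*

| $L$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| $d_L$ | $1$ | $1/3$ | $3-2\sqrt2\approx0.172$ | $0.104$ | $0.070$ | $0.037$ |

The proof is in Appendix B. At $L=2$, the theorem confirms the annealing property globally, with no balance condition or restriction on the distance. For every $L\ge3$, the distance $2/5$ is too large. The distances that Li et al. measure, $0.38$ and $0.32$, both exceed $d_L$ once $L\ge4$.

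#### How much annealing can lose

The next theorem also allows the annealed schedule $c$ times the bias of its competitor.

**Theorem 2 (Price of Annealing).** *Let $c\ge1$ and $X=D/c$. The following hold as $X\to\infty$, uniformly in $d$, $L$ and $c$.*

*(a) For every $d$-close pair and every $B>0$, the constant linear schedule $\lambda=cB/(1+cB)$ has $\mathrm{TVB}\le cB$. Every rule with $\mathrm{TVB}\le B$ is longer than it by a factor of at most*

$$(1+o(1))\frac{X}{e\ln X}.$$

*(b) There are a $d$-close pair and a heated schedule $f$ such that every annealed schedule $f'$, in either family, with $\mathrm{TVB}(f')\le c\,\mathrm{TVB}(f)$ satisfies*

$$\frac{\mathrm{Len}(f)}{\mathrm{Len}(f')}\ge(1-o(1))\frac{X}{e\ln X}.$$

The proof is in Appendix C. The heated schedule runs the vanilla test on an initial segment and then accepts everything, so it belongs to both families.

With $c=1$, the theorem shows that tuning an annealed schedule to the models gives no better leading-order guarantee than a constant schedule that ignores them. With $c=\sqrt D$, it shows that annealing can be slower by a factor of order $\sqrt D/\ln D$ even when allowed $\sqrt D$ times the bias.

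#### Beyond annealing

Define the **price** of a class $\mathcal C$ of rules as

$$\sup_{d\text{-close }(P,Q)}\ \sup_{B>0}\ \frac{\sup\{\mathrm{Len}(f):\mathrm{TVB}(f)\le B\}}{\sup\{\mathrm{Len}(f):f\in\mathcal C,\ \mathrm{TVB}(f)\le B\}}.$$

The member of $\mathcal C$ may be tuned to both the pair and the budget.

A **history rule** accepts every unflagged token, and pardons a flag at position $i$ with a probability that depends only on $i$ and $Z_{1:i-1}$. Private randomness adds nothing to this class, since it can be averaged out conditionally on the round having continued. In particular, the class contains the **quota rules**: with probability $u$ pardon the first $k$ flags, and otherwise run vanilla SD.

History rules fit the framework above. Take $f_i$ to be the probability of acceptance given $\tilde x_{1:i}$ and $\tau\ge i-1$. This preserves the law of $(\tilde x,\tau)$, and also the conditional pardon probability $f_i-f_i^{\rm van}$.

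**Theorem 3 (Prices of Other Designs).** *As $D\to\infty$, uniformly in $d$ and $L$:*

*(a) Annealed multiplicative schedules have price $\Theta(D)$.*

*(b) Linear schedules of arbitrary shape have price $\Theta(D/\ln^2D)$.*

*(c) Quota rules and history rules both have price $(1+o(1))\sqrt{D/2}$. For every $d$ and $L$, the price of quota rules is at most $1+\sqrt{(D+1)/2}$.*

The proof is in Appendix D. Together with Theorem 2, it gives the following comparison.

| Class of rules | Price |
|---|---|
| Annealed multiplicative schedules (contains COOL-SD) | $\Theta(D)$ |
| Constant or annealed linear schedules | $(1/e+o(1))\,D/\ln D$ |
| All linear schedules | $\Theta(D/\ln^2D)$ |
| Quota rules, or all history rules | $(1+o(1))\sqrt{D/2}$ |

Vanilla SD alone has price at most $D+1$. Thus the first three classes improve its worst-case guarantee by at most logarithmic factors, whereas a quota improves the exponent.

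## 4 A Worked Example

Annealing already fails on a small example. Take $L=5$ and two tokens, with $Q$ uniform at every position. Let $P=(0.1,0.9)$ at the first two positions and $P=Q$ afterwards. This pair is $2/5$-close.

For $\omega_1,\omega_2\in[1,5]$, the first two positions are accepted with probabilities $a_i=0.5+\omega_i/10$. If the later parameters are at least one, then

$$\mathrm{Len}=1+a_1+4a_1a_2,\qquad \mathrm{TVB}=(a_1-0.6)+a_1(a_2-0.6).$$

Eliminating $a_2$ gives $4\,\mathrm{TVB}=\mathrm{Len}-3.4+0.6a_1$. At a fixed length, every shift of relaxation toward the first position therefore increases the bound.

| Schedule | $(\omega_1,\omega_2)$ | Len | TVB |
|---|---|---|---|
| Annealed | $(65/17,\ 1)$ | 4 | $0.2824$ |
| Constant | $(2.5,\ 2.5)$ | 4 | $0.2625$ |
| Heated | $(1,\ 5)$ | 4 | $0.2400$ |

## 5 Ablation Study

The results above use the bound (1) for one round. This section changes the fidelity measure in two ways. The proofs are in Appendix E.

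### Bias per Generated Token

If successive rounds are independent and identically distributed, a long generation uses $1/\mathrm{Len}$ target calls per token. It accumulates a bound of $\mathrm{TVB}/\mathrm{Len}$ per token.

**Proposition 1.** *Let $D\ge10$, and consider schedules with $f_i\ge f_i^{\rm van}$. There is a $d$-close pair on which all such schedules have i.i.d. rounds, and a heated schedule $f$ with the following property. Every annealed schedule whose bound per token is at most that of $f$ needs at least $D/56$ times as many target calls per token.*

The order is optimal, because $\mathrm{Len}\le n$ for every rule and $\mathrm{Len}\ge n/(1+D)$ for vanilla SD.

### Exact TV Distance

When tokens are i.i.d., the bound favors annealing, while the exact distance favors heating on long drafts.

**Proposition 2.** *Let $P$ and $Q$ be a $d$-close pair of i.i.d. models with single-token distance exactly $d\in(0,1)$, and fix either family.*

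*(a) For every rule, some step schedule has at least its length and no larger $\mathrm{TVB}$. A constant schedule with $f_i\ge f_i^{\rm van}$ has at most twice the $\mathrm{TVB}$ of any rule of the same length.*

*(b) Impose instead $\mathrm{TV}(\hat P,P)\le\varepsilon$, where $\varepsilon\in(0,1)$. Every rule has $\mathrm{Len}\le\varepsilon n+2/d^2$, and some heated schedule has $\mathrm{Len}\ge\varepsilon n$. For every $L$, all annealed schedules have*

$$\mathrm{Len}\le\frac{2}{1-\varepsilon}\Big\lceil\frac2{d^2}\ln\frac2{1-\varepsilon}\Big\rceil .$$

The reversal arises because the exact distance charges a round at most once, however many pardons it contains.

## 6 Conclusion

Under the bound of Li et al., annealing is optimal among schedules for all $d$-close models exactly when $d\le d_L\sim2/L^2$. For large $D$, its worst-case loss is nearly linear in $D$. Other linear schedules recover one logarithmic factor, and a randomized quota attains the best guarantee available from the test outcomes alone.

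These are worst-case statements about single-chain, token-by-token verification. They do not contradict the image-quality gains measured for COOL-SD on particular networks. Draft trees, and the constants in Theorem 3(a) and (b), remain open.

## Appendix A: Notations and Tools

Let $g(m)=\sum_{t=0}^{m-1}(1-d)^t$. For $k\ge0$, let $T_k$ be the position of the $(k+1)$-th flag, or $n$ if there are at most $k$ flags. Every rule has $\tau+1\le T_K$, with equality if $f\ge f^{\rm van}$. By Lemma 1 and Markov's inequality, a rule with $\mathrm{TVB}\le B$ satisfies

$$\mathrm{Len}\le\mathbb ET_k+n\,\mathbb P(K>k)\le \mathbb ET_k+\frac{nB}{k+1}\qquad(k\ge0).\tag{3}$$

If each position ends the round with conditional probability at most $u$, then

$$\mathrm{Len}\ge\sum_{t=0}^{n-1}(1-u)^t\ge\frac{n}{1+un},\tag{4}$$

because $(1-u)^n\le1/(1+un)$. In particular, the vanilla length satisfies $\mathbb ET_0\ge n/(1+D)$.

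Our examples are specified through their flags. A **flag model** consists of a random type $\theta$ in a finite set and bits $Z_{1:L}$ with $\mathbb P(Z_i=1\mid\theta,Z_{1:i-1})\le d$. History rules can be run directly on these bits, with $\mathrm{Len}=\mathbb E[\tau+1]$ and $\mathrm{TVB}=\mathbb EK$. So can a **reference rule**, which accepts unflagged positions and pardons according to the type and the position.

**Lemma 2 (Realization).** *Fix a flag model, a reference rule $f$, and $\rho,c>0$. Let $\mathcal C$ be the annealed linear schedules, all linear schedules, or the history rules. Suppose that no $f'\in\mathcal C$ satisfies both*

$$\mathrm{Len}(f')\ge\mathrm{Len}(f)/\rho\qquad\text{and}\qquad\mathrm{TVB}(f')\le c\,\mathrm{TVB}(f).$$

*Then the same is true for some $d$-close pair, on which every schedule with $f_i\ge f_i^{\rm van}$ has i.i.d. rounds. In the annealed case, the conclusion also covers multiplicative schedules. The statement remains true with $\mathrm{TVB}/\mathrm{Len}$ in place of $\mathrm{TVB}$.*

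**Lemma 3 (Wald Bound).** *Suppose that, given the type, the flags are the first $k\le\infty$ successes of independent Bernoulli$(u)$ trials starting after position $m$. Then, conditionally on that type,*

$$\mathbb E[\tau+1]\le m+\frac{1+\mathbb EK}{u}+n\,\mathbb P(K=k).$$

Both lemmas are proved in Appendix F.

## Appendix B: Proof of Theorem 1

We first locate the threshold, then prove an exchange property and deduce (a), and finally construct the example for (b).

**Step 1: Locate the threshold.**

Let $h(m)=1+g(m)-(1+d)m$, so that (2) reads $h(L-1)=0$. As a function of $d$, $h(L-1)$ decreases strictly from $1$ at $d=0$ to $4-2L\le0$ at $d=1$. Hence $d_L$ is well defined, and $d\le d_L$ is equivalent to $h(L-1)\ge0$.

From $1-td\le(1-d)^t\le1-td+\binom t2d^2$ we get

$$1-\binom L2d\le h(L-1)\le1-\binom L2d+\binom{L-1}3d^2,$$

which gives the asymptotic formula.

Also, $h(m+1)-h(m)=(1-d)^m-1-d<0$ and $g(m)\le m$. Thus $d\le d_L$ implies

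$$1-md\ge h(m)\ge0\qquad(1\le m\le L-1).\tag{5}$$

**Step 2: Compare two positions.**

Assume $d\le d_L$ and fix a schedule. If no parameter exceeds the vanilla value, then vanilla SD is at least as long and has the same bound, zero.

Otherwise, let $j$ be the last position whose parameter exceeds the vanilla value. Raise all later parameters to the vanilla value. This preserves $\mathrm{TVB}$ and does not reduce the length. If all positions before $j$ have the top value, we have a step schedule. If not, let $i<j$ be the last one that does not. Put $m=n-j\le L-1$ and

$$\Phi=\mathrm{Len}-m\,\mathrm{TVB}=\mathbb E[\tau+1-mK].$$

We claim that neither of the following moves decreases $\Phi$. In both, we keep the draft and the uniforms fixed.

*Lowering parameter $j$, but not below the vanilla value.* Only outcomes with a pardon at $j$ can change. When they do, $K$ falls by one and $\tau+1$ falls by at most $n-j=m$.

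*Raising parameter $i$.* Only outcomes in an event $E$ change, where $E$ says that the round previously stopped at $i$ and now continues. This event is determined by $(\tilde x_{1:i},U_{1:i})$. On $E$, the round now reaches $j$. Let $W$ be the first flagged position after $j$, or $n$ if there is none. On $E$, the increase in $\tau+1-mK$ is at least

$$(j-i)-m-m\sum_{i<t<j}Z_t+\big[(W-j)-mZ_j\big].$$

The bracket is exact if position $j$ is accepted. If it is rejected, then $Z_j=1$, and the bracket is at most its true contribution, zero.

Lemma 1 gives $\mathbb E[Z_t\mid E]\le d$ for $t>i$, and $\mathbb E[W-j\mid E]\ge g(m)$. The conditional mean increase is therefore at least

$$h(m)+(j-i-1)(1-md),$$

which is nonnegative by (5).

**Step 3: Reach a step schedule.**

$\mathrm{TVB}$ is continuous and nondecreasing in each parameter. Compare its current value with its value when parameter $i$ is at the top and parameter $j$ is vanilla.

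- If the latter is at least the current value, lower parameter $j$ to vanilla and raise parameter $i$ until the current value is restored.
- Otherwise, raise parameter $i$ to the top and lower parameter $j$ until the current value is restored.

In both cases $\mathrm{TVB}$ is unchanged, so by Step 2 the length does not decrease. Each exchange either decreases $j$, or keeps $j$ and adds a top value before it. Repeating it therefore ends at a step schedule. This proves (a).

**Step 4: Construct the example.**

Assume $d>d_L$ and put $m=L-1$, so that $h(m)<0$. Let $Z_1=1$ with probability $q\in(0,d)$.

- If $Z_1=1$, the later bits are independent Bernoulli$(d)$.
- If $Z_1=0$, then $Z_2$ is Bernoulli$(d)$ and all later bits are zero.

Write $\Gamma=\mathrm{Len}-\mathbb ET_0$ for the gain over vanilla SD. The heated schedule $(0,1,\dots,1)$ has $\mathrm{TVB}=B:=(1-q)d$ and $\Gamma=mB$.

Now take an annealed linear schedule with $\mathrm{TVB}\le B$. When $Z_1=0$, a pardon adds exactly $m$ tokens. When $Z_1=1$, a pardon at position $t$ adds $g(n-t)$ tokens in expectation, which is at most $m$ for $t\ge2$. Keeping only the terms $t=1,2$ gives

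$$\Gamma-m\,\mathrm{TVB}\le q\lambda_1\big[g(m+1)-m-d\lambda_2(m-g(m))\big].$$

Since $g(m+1)=1+(1-d)g(m)$, the bracket equals $h(m)<0$ at $\lambda_2=1$. It is therefore negative on $[\lambda^*,1]$ for some $\lambda^*\in(0,1)$ independent of $q$.

If $\lambda_2\ge\lambda^*$, annealing forces $\lambda_1>0$, and so $\Gamma<mB$. If $\lambda_2<\lambda^*$, then $\Gamma\le\lambda^*mB+qL$, which is less than $mB$ for small $q$. Lemma 2 with $\rho=c=1$ proves (b). ∎

## Appendix C: Proof of Theorem 2

Step 1 proves (a), and the remaining steps prove (b).

**Step 1: Analyze the constant schedule.**

Let $M$ be independent of the flags, with $\mathbb P(M\ge k)=\lambda^k$. The constant schedule behaves as if it pardoned the first $M$ flags. Hence its bound is at most $\mathbb EM=\lambda/(1-\lambda)=cB$. Its length $A$ satisfies

$$A\ge\lambda^k\,\mathbb ET_k\qquad\text{and}\qquad A\ge\frac{n}{1+D(1-\lambda)},$$

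the second by (4).

Put $R=X/\ln^2X$ and $k=\lfloor\ln R/\ln(1/\lambda)\rfloor$. By (3), every rule with $\mathrm{TVB}\le B$ has

$$\frac{\mathrm{Len}}{A}\le\lambda^{-k}+\frac{B(1+D(1-\lambda))}{k+1}\le R+\frac{\lambda\ln(1/\lambda)}{\ln R}\Big(\frac1{c(1-\lambda)}+X\Big)\le R+\frac{1+X/e}{\ln R}.$$

The last inequality uses $\lambda\ln(1/\lambda)\le\min\{1-\lambda,1/e\}$. This proves (a).

**Step 2: Define the flag model.**

Fix $p\in(0,1)$ and integers $1\le k\le k'$, and let $m=\lceil\ln(k'/p)/d\rceil$. There are two types.

- The *easy* type has probability $p$. Its flags are the first $k$ successes of Bernoulli$(d)$ trials starting after position $m$.
- The *hard* type has probability $1-p$. Its flags are the first $k'$ successes of Bernoulli$(d)$ trials starting at position $1$.

Let $f$ be the heated schedule with $\lambda_i=\mathbb I\{i>m\}$. It accepts every easy draft in full. A hard draft survives the first $m$ positions only if they contain no flag. Hence

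$$\mathrm{Len}(f)\ge pn,\qquad \mathrm{TVB}(f)\le pk+(1-d)^mk'\le p(k+1).\tag{6}$$

**Step 3: Bound an annealed schedule.**

Take an annealed linear schedule with bound $C$, and set $\lambda_i=0$ for $i>L$. Let $S_1<S_2<\cdots$ be the success times of infinitely many Bernoulli$(d)$ trials, and define

$$w_j=\mathbb E\prod_{l=1}^j\lambda_{S_l}.$$

This sequence is nonincreasing. Annealing gives $\lambda_{S_{i+l}}\le\lambda_{S_{i+l}-S_i}$, and the increments after $S_i$ are independent of the earlier ones. Therefore

$$w_{i+j}\le w_iw_j.\tag{7}$$

A hard draft receives at least $j\le k'$ pardons with probability $w_j$. An easy draft receives all $k$ pardons with probability at most $w_k$, because its flags come later. With Lemma 3, we obtain

$$C\ge(1-p)\sum_{j=1}^{k'}w_j,\qquad \mathrm{Len}\le pm+\frac{1+C}{d}+n\big(pw_k+(1-p)w_{k'}\big).\tag{8}$$

**Step 4: Choose the parameters.**

Fix $\gamma\in(0,1)$ and set

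$$b=\frac1{e-1},\qquad k=\Big\lceil\frac{\ln X}\gamma\Big\rceil,\qquad k'=\lceil\ln^2D\rceil,\qquad p=\frac b{c(k+1)}.$$

For large $X$ we have $k\le k'$. By (6), $c\,\mathrm{TVB}(f)\le b$, so it suffices to consider annealed schedules with $C\le b$.

We claim that $w_J\le e^{-\gamma J}$ for $J\in\{k,k'\}$ once $X$ is large. Choose $j_0$, depending only on $\gamma$, with $\sum_{j=1}^{j_0}e^{-\gamma j}>b$. If $w_J>e^{-\gamma J}$, then (7) gives

$$w_j\ge w_J^{1/\lfloor J/j\rfloor}\ge e^{-\gamma j}-o(1)\qquad(j\le j_0).$$

Since $p\to0$, the first inequality in (8) then gives $C>b$, a contradiction.

Three terms in the second inequality of (8) are now $o(1/d)$. Indeed,

$$dnp\,w_k\le\frac{Dp}{X}=\frac b{k+1},\qquad dn\,w_{k'}\le De^{-\gamma\ln^2D},\qquad dpm\le p\big(1+\ln(1/p)+\ln k'\big).$$

The last expression tends to zero because $p=O(1/(c\ln X))$ and $\ln k'=O(\ln c+\ln\ln X)$.

Thus every such schedule has length at most $(1+b+o(1))/d$. Since $b/(1+b)=1/e$, the heated schedule is longer by a factor of at least

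$$\frac{pD}{1+b+o(1)}=(\gamma-o(1))\frac{X}{e\ln X}.$$

Apply Lemma 2 with any slightly smaller factor. As $\gamma<1$ was arbitrary, this proves (b). ∎

## Appendix D: Proof of Theorem 3

Throughout, $\ell=\ln D$. Except in Step 4, we take $D$ sufficiently large.

**Step 1: Multiplicative schedules.**

The class contains vanilla SD, so its price is at most $1+D$ by (4).

For the lower bound, let $m=\lceil1/d\rceil\le2/d$. With probability $1/4$ the type is easy, and its only nonzero bit is the first success of Bernoulli$(d)$ trials after position $m$. Otherwise the type is hard, and all bits are independent Bernoulli$(d)$. Build $P$ and $Q$ as in the proof of Lemma 2, but give marked tokens the ratio $P/Q=r$ on the hard type and $r^2$ on the easy type, where $0<r\le1/2$.

The rule that accepts everything on the easy type and is vanilla on the hard type has $\mathrm{TVB}\le1/4$ and $\mathrm{Len}\ge n/4$.

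An annealed schedule with $\omega_m\ge1/r$ accepts the first $m$ tokens of every hard draft. Its bound is then at least $\frac34(1-r)dm>\frac14$. So a schedule within budget $1/4$ has $\omega_i<1/r$ for all $i\ge m$, and it accepts the marked token of an easy draft with probability at most $r$. Lemma 3, applied to the hard type with $u=(1-r)d$, gives

$$\mathrm{Len}\le\frac14\Big(m+\frac1d+nr\Big)+\frac{3/4+1/4}{(1-r)d}.$$

For small $r$ this is at most $2/d$. The price is therefore at least $D/8$, which proves (a).

**Step 2: Upper bound for linear schedules.**

Fix a pair and a budget $B$, and let $A$ be the best length of a linear schedule within budget. Then $A\ge\mathbb ET_0\ge n/(1+D)$.

We construct a schedule that is stricter where the first flag is likely to occur. Let $\pi_i=\mathbb P(T_0=i)$ and set

$$m=\Big\lceil\frac{\ell}{40d}\Big\rceil,\qquad\eta=\frac{2A}{mB},\qquad y_i=\mathbb I\{i\le m\}\ln\max\Big\{1,\frac{\pi_im^2}{A}\Big\},\qquad\lambda_i=e^{-\eta-y_i}.$$

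Given the flags, the $j$-th one is pardoned with probability at most $e^{-y_{T_0}-\eta j}$. Hence

$$\mathrm{TVB}\le\frac1\eta\sum_{i\le L}\pi_ie^{-y_i}\le\frac1\eta\Big(m\cdot\frac A{m^2}+\mathbb P(T_0>m)\Big)\le\frac{2A}{\eta m}=B.$$

This schedule thus has length at most $A$.

Put $Y=\sum_iy_iZ_i$ and $k=\lfloor\ell/(4\eta)\rfloor$. Given the flags, the schedule reaches $T_k$ with probability at least $e^{-\eta k-Y}$. Therefore

$$\mathbb E\big[T_k\,\mathbb I\{Y\le\ell/2\}\big]\le AD^{3/4}.\tag{9}$$

To control $Y$, Hölder's inequality gives

$$\sum_{i\le m}\pi_i^{1/3}\le\Big(\sum_{i\le m}i\pi_i\Big)^{1/3}\Big(\sum_{i\le m}i^{-1/2}\Big)^{2/3}\le(4Am)^{1/3}.$$

Conditioning successively and using Lemma 1, we find

$$\mathbb Ee^{Y/3}\le\exp\Big(d\sum_{i\le m}(e^{y_i/3}-1)\Big)\le\exp\Big(d\Big(\frac{m^2}A\Big)^{1/3}\sum_{i\le m}\pi_i^{1/3}\Big)\le e^{2dm}.$$

Since $dm\le\ell/40+1$, it follows that $\mathbb P(Y>\ell/2)\le e^{2dm-\ell/6}\le e^2D^{-1/10}$.

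Finally, $nB/(k+1)\le4\eta nB/\ell\le320AD/\ell^2$. Combining these estimates with (3) and (9), every rule within budget satisfies

$$\frac{\mathrm{Len}}A\le D^{3/4}+e^2(1+D)D^{-1/10}+\frac{320D}{\ell^2}=O\Big(\frac D{\ell^2}\Big).$$

**Step 3: Lower bound for linear schedules.**

Set $B=1/20$, $s=\lceil2\ell/d\rceil\le L$ and $p=B/(ds)$. With probability $p$ the type is easy: its first $s$ bits are independent Bernoulli$(d)$, and the rest are zero. Otherwise it is hard, and all its bits are independent Bernoulli$(d/\ell)$.

The reference rule pardons everything on the easy type and nothing on the hard type. It has bound $B$ and length at least $pn\ge n/(60\ell)$.

For a linear schedule, put $W=d\sum_{i\le s}(1-\lambda_i)$. Suppose that $W\le\ell$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, a hard draft reaches each of the first $s$ positions with probability at least $e^{-2W/\ell}\ge e^{-2}$. Then

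$$\mathrm{TVB}\ge(1-p)e^{-2}\,\frac d\ell\sum_{i\le s}\lambda_i=(1-p)e^{-2}\,\frac{ds-W}{\ell}\ge(1-p)e^{-2}>B.$$

So a schedule within budget has $W>\ell$. An easy draft then survives the first $s$ positions with probability at most $e^{-W}<1/D$. Applying Lemma 3 to the hard type,

$$\mathrm{Len}\le p\Big(s+\frac nD\Big)+\frac{(1+B)\ell}{d}<\frac{2\ell}d.$$

By Lemma 2, the price is at least $D/(120\ell^2)$. This proves (b).

**Step 4: Upper bound for quota rules.**

Let $A$ be the best length of a quota rule within budget $B$. Put $A_0=\mathbb ET_0$ and $\Delta=A-A_0\ge0$. Using quota $k\ge1$ with probability $\min\{1,B/k\}$ is within budget, so

$$\mathbb ET_k\le A_0+(1+k/B)\Delta\qquad(k\ge0).$$

For any rule and any integer $m\ge1$, we have pointwise

$$T_K\le\frac1m\sum_{k=0}^{m-1}T_k+\frac{nK}m .$$

This holds because $T_K\le T_k$ except for at most $K$ values of $k$, and for those the difference is at most $n$. Hence every rule within budget has

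$$\mathrm{Len}\le A+\frac{(m-1)\Delta}{2B}+\frac{nB}m.$$

Take $m=\lceil B\sqrt{2n/\Delta}\rceil$, or let $m\to\infty$ if $\Delta=0$. This gives $\mathrm{Len}\le A+\sqrt{2n\Delta}$. Since $A=A_0+\Delta\ge2\sqrt{A_0\Delta}$, we conclude from (4) that

$$\frac{\mathrm{Len}}A\le1+\sqrt{\frac n{2A_0}}\le1+\sqrt{\frac{D+1}2}.$$

**Step 5: Lower bound for history rules.**

Set

$$k=\lceil D^{1/4}\rceil,\qquad B=\sqrt{\frac{k(k+1)}{2D}},\qquad q=\frac1{DB}.$$

Then $B\to0$ and $kq=(1+o(1))\sqrt{2/D}$. Let $\theta$ take each value in $\{1,\dots,k\}$ with probability $q$, and the value $\infty$ otherwise. The flags are the first $\theta$ successes of Bernoulli$(d)$ trials.

The reference rule pardons everything if $\theta\le k$ and nothing otherwise. Its bound is at most $qk(k+1)/2=B$, and its length is at least $nkq$.

Take a history rule within budget $B$. Let $K^\infty$ be its number of pardons when every success is a flag. The rule cannot see the type, so $K=\min\{K^\infty,\theta\}$ with $K^\infty$ independent of $\theta$. Consequently,

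$$\mathbb P(K=\theta)\le q\,\mathbb EK^\infty\le\frac{qB}{1-kq}.$$

Lemma 3 now gives

$$\mathrm{Len}\le\frac{1+B}d+\frac{nqB}{1-kq}=\frac{2+o(1)}d.$$

The reference rule is longer by a factor of at least $Dkq/(2+o(1))=(1-o(1))\sqrt{D/2}$. Lemma 2 transfers this to a $d$-close pair. Quota rules are history rules, so Steps 4 and 5 prove (c). ∎

## Appendix E: Proofs of Propositions 1 and 2

### Proof of Proposition 1

Use the flag model of Appendix C with $p=1/8$, $k=1$ and $k'=8$, so that $m\le5.2/d$. By (6), the heated schedule has $\mathrm{Len}\ge n/8$ and $\mathrm{TVB}/\mathrm{Len}\le2/n$.

Take an annealed schedule whose bound $C$ is at most $2\,\mathrm{Len}/n$. The first inequality in (8) gives $pw_1\le C/7$ and $(1-p)w_8\le C/8$. The second then gives

$$\mathrm{Len}\le\frac{1.65}d+\Big(\frac2D+\frac{15}{28}\Big)\mathrm{Len}\le\frac{1.65}d+\frac34\,\mathrm{Len}.$$

Thus $\mathrm{Len}<7/d$, and the ratio of the two lengths exceeds $D/56$. The per-token form of Lemma 2 completes the proof. ∎

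### Proof of Proposition 2

**Step 1: The bound.**

The flags are independent Bernoulli$(d)$. Let $b_i\le d$ be the probability of a pardon at position $i$. Then

$$\mathrm{TVB}=\sum_ib_i,\qquad \mathrm{Len}-g(n)\le\sum_ib_i\,g(n-i),$$

with equality if $f\ge f^{\rm van}$. The weights $g(n-i)$ decrease in $i$. For a given sum of the $b_i$, the right-hand side is therefore largest at a vector $(d,\dots,d,b,0,\dots,0)$, and a step schedule attains it.

For a constant schedule, the $b_i$ are nonincreasing. Chebyshev's sum inequality and $g(t)\ge tg(L)/L$ give

$$\mathrm{Len}-g(n)\ge\mathrm{TVB}\cdot\frac1L\sum_{t=1}^Lg(t)\ge\mathrm{TVB}\cdot\frac{g(L)}2.$$

Every rule has $\mathrm{Len}-g(n)\le\mathrm{TVB}\cdot g(L)$. This proves (a).

**Step 2: Upper bounds under the exact distance.**

By Cauchy–Schwarz, the single-token affinity $\beta=\sum_x\sqrt{P(x)Q(x)}$ satisfies $\beta\le\sqrt{1-d^2}\le1-d^2/2$. Also, $1-\mathrm{TV}(P_{1:i},Q_{1:i})\le\beta^i$.

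On the event $\tau\ge i$, the first $i$ output tokens equal the draft. Hence

$$\mathbb P(\tau\ge i)\le1-\mathrm{TV}(\hat P_{1:i},Q_{1:i})\le\varepsilon+\beta^i.$$

Summing over $0\le i\le L$ gives $\mathrm{Len}\le\varepsilon n+2/d^2$.

Let $m=\lceil(2/d^2)\ln(2/(1-\varepsilon))\rceil$, so that $\mathbb P(\tau\ge m)\le(1+\varepsilon)/2$. This is trivial if $m>L$. Under an annealed schedule, positions pass their tests independently and with nonincreasing probabilities. Thus $\mathbb P(\tau\ge jm)\le((1+\varepsilon)/2)^j$, and $\mathrm{Len}\le2m/(1-\varepsilon)$.

**Step 3: The heated schedule.**

If $(1-d)^L\ge\varepsilon$, vanilla SD already has length at least $\varepsilon n$. Otherwise, let $s<L$ be the largest integer with $(1-d)^s\ge\varepsilon$. Use the vanilla value on the first $s$ positions. Choose the next parameter to give acceptance probability $\varepsilon/(1-d)^s\in(1-d,1]$, and use the top value afterwards. Then $\mathbb P(\tau=L)=\varepsilon$, so $\mathrm{Len}\ge\varepsilon n$.

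Since $f\ge f^{\rm van}$, we have $[P-Qf]_+=[P-Q]_+$, so $G^*$ is the vanilla resampling distribution. The extended output can therefore be coupled to agree with that of vanilla SD unless a pardon occurs. The latter has law $P$ (Leviathan et al. 2023; Chen et al. 2023). A pardon implies $\tau=L$, and so $\mathrm{TV}(\hat P,P)\le\varepsilon$. ∎

## Appendix F: Proofs of Supporting Lemmas

### Proof of Lemma 1

Fix an accepted prefix $v$ and omit the conditioning on it. For any resampling distribution, $\hat P_v\ge Qf$ pointwise. Hence

$$\mathrm{TV}(\hat P_v,P)=\sum_x[\hat P_v-P]_+\ge\sum_x[Qf-P]_+=\sum_xQ\,[f-f^{\rm van}]_+ .$$

The last sum is the conditional probability of a pardon at the next position.

The rejection probability is $\sum_x(P-Qf)\le\sum_x[P-Qf]_+$. So under $G^*$ we have $\hat P_v\le P$ wherever $Qf\le P$, and $\hat P_v=Qf$ elsewhere. The inequality above is then an equality, and summing over prefixes gives $\mathrm{TVB}=\mathbb EK$.

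Finally, the conditional probability of a flag is $\sum_x[Q-P]_+=\mathrm{TV}(P,Q)\le d$. ∎

### Proof of Lemma 2

Let $Q$ generate the tokens $(\theta,Z_1),Z_2,\dots,Z_L,0$ according to the flag model. Call a token *marked* if its bit is one. For $r\in(0,1)$, define $P$ by multiplying the conditional probability of each marked token by $r$, and giving the removed mass to a new token $\bot$. Both models restart after $\bot$, or after $n$ tokens.

This pair is $d$-close. When $f\ge f^{\rm van}$, the resampled token is always $\bot$. Every round then ends at a restart, so rounds are i.i.d.

Unmarked tokens are never flagged, and marked tokens are flagged independently with probability $1-r$. For the reference rule and the members of $\mathcal C$, both $\mathrm{Len}$ and $\mathrm{TVB}$ are therefore polynomials in $r$ and the pardon probabilities. At $r=0$ they equal their values in the flag model.

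Suppose that the two inequalities had a solution $f'\in\mathcal C$ for a sequence of values $r\to0$. The parameter set of $\mathcal C$ is compact, so a subsequence would converge to a solution in the flag model, a contradiction. The same argument applies to $\mathrm{TVB}/\mathrm{Len}$, because $\mathrm{Len}\ge1$.

It remains to consider annealed multiplicative schedules. Their parameters below one form a final segment. Raising these to one preserves $\mathrm{TVB}$ and does not reduce the length. On the constructed pair, a parameter $\omega\ge1$ acts exactly as the linear parameter

$$\lambda=\frac{\min\{1,\omega r\}-r}{1-r},$$

which is nondecreasing in $\omega$. An annealed multiplicative solution would thus give an annealed linear one. ∎

### Proof of Lemma 3

Extend the trials indefinitely, and let $\xi_1,\xi_2,\dots$ be the waiting times for the successive successes. They are independent, with mean $1/u$. Unless $K=k$, we have

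$$\tau+1\le m+\xi_1+\dots+\xi_{K+1}.$$

The event $\{K\ge j\}$ is decided by the time of the $j$-th success, so it is independent of $\xi_{j+1}$. Therefore

$$\mathbb E[\xi_1+\dots+\xi_{K+1}]=\sum_{j\ge0}\frac{\mathbb P(K\ge j)}u=\frac{1+\mathbb EK}u.$$

On the event $K=k$, we use $\tau+1\le n$. ∎
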